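\documentclass[11pt,letterpaper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\addtokomafont{disposition}{\normalfont\scshape}
\setkomafont{section}{\large}
\setkomafont{subsection}{\normalsize}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Act}{\mathcal{S}}
\newcommand{\Kin}{\mathsf{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
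\newcommand{\wt}{\widetilde}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\LARGE A comparison principle without curvature for Langevin--Smoluchowski diffusions and reversible Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small\noindent\textsc{Abstract.}
Let two diffusions, or two continuous-time Markov chains, be reversible for the same measure, with coefficients that agree pointwise up to a factor $\Lambda$. We prove that their semigroups satisfy $\langle \wt P_t f,g\rangle\ge\langle P_t f,g\rangle^{\Lambda}$ at all times, for all non-negative unit vectors $f,g$ of $L^2$, and we find the optimal exponent in $L^p$ for $1<p<\infty$. No convexity, curvature bound or functional inequality is assumed, and the dimension plays no role. Up to scaling and limits, we also determine all possible functions $t\mapsto\log\langle P_tf,g\rangle$ for symmetric Markov semigroups. As applications, normalized log-transition probabilities are stable, up to multiplicative and additive constants, under bounded perturbations of a Langevin potential; and so is the log-heat kernel of a connected graph of bounded degree under quasi-isometries, at all pairs of points and all times $t\ge1$.

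\bigskip
\noindent\textit{MSC 2020 subject classifications:} Primary 60J35, 60J60; secondary 35K08, 60J27, 94A17
\end{abstract}

\section{Introduction}

The Langevin--Smoluchowski diffusion
\begin{equation}\label{sde}
\dd X(t)=-\nabla\Psi\big(X(t)\big)\,\dd t+\dd W(t)
\end{equation}
is reversible for the Gibbs measure $\Q(\dd x)=\e^{-2\Psi(x)}\dd x$. Karatzas and Tschiderer \cite{KT20} showed, with no convexity assumption on $\Psi$, that these dynamics are reproduced when time is reversed and the drift is then controlled at an entropic cost. Their analysis leads them to integrate the squared gradient of the log-likelihood ratio at one time against the distribution at another time, a quantity they were unable to estimate (Section 5 of \cite{KT20}). Behind this difficulty lies a general question. Without any geometric information, what does the law of a reversible process at one time say about its law at another time, or about the law of a second process with comparable coefficients?

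\smallskip

We give a sharp answer. Once it is suitably normalized, the logarithm of a transition probability changes at most by an explicit factor when the coefficients, or the time, change by a bounded factor. The estimate is uniform in the potential, the dimension, the horizon, and the initial and terminal data. The proof takes the time-marginals of the first process, run backwards from a well-chosen distribution, and uses them as a competitor for the second process.

\smallskip

The classical stability results for heat kernels start from a regular geometry. Nash \cite{Nas58} and Aronson \cite{Aro67} treat uniformly elliptic operators on $\R^n$. Two-sided Gaussian and sub-Gaussian estimates are stable because they are equivalent to volume doubling together with functional inequalities \cite{Gri91,SC92,Del99,BB04}. On groups, Pittet and Saloff-Coste \cite{PSC00} proved the stability of the \emph{return} probability, and bounded changes of a potential preserve logarithmic Sobolev inequalities \cite{HS87}. For general spaces, the best-known results are negative: neither the Liouville property \cite{Lyo87} nor the order of the mixing time \cite{DP13} is stable. We know of no earlier two-sided, off-diagonal comparison which holds without geometric assumptions.

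\smallskip

The entropic identities from which we start are not new. Testing the logarithm of a solution against a density goes back to \cite{Nas58}; see also \cite{FS86,Nor97}. The time-symmetric action of a Schr\"odinger bridge appears in \cite{CGP16,GLR17}, its dependence on the horizon is studied in \cite{CT21}, and its form for Markov chains comes from \cite{MPR14}. Our observation is that, after the right normalization, this action splits into non-negative local pieces, each of which is quasi-invariant. Thermodynamic uncertainty relations \cite{KS20,PAE24} bound linear responses by entropy production, and are close in spirit. For the dependence on time, the closest work is that of Sa\u{g}lam \cite{Sag18}, who also combines entropy with time-reversal; see Remark \ref{rem.sag}.

\subsection{Preview}

Section \ref{sec.set} introduces the dynamics. For $f,g\ge0$ and conjugate exponents $p,p^*\in(1,\infty)$, it defines the cost
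\begin{equation}\label{cost}
\phi(t)\coloneqq-\log\frac{\langle P_tf,g\rangle}{\|f\|_p\,\|g\|_{p^*}}\in[0,\infty].
\end{equation}
Section \ref{sec.rev} derives the identities for the time-reversed process. Section \ref{sec.main} contains the main result, Theorem \ref{thm.main}. If two dynamics have the same reversible measure and coefficients that agree pointwise up to a factor $\Lambda$, then
\begin{equation}\label{Kdef}
\wt\phi(t)\le K\phi(t),\qquad\text{where } K=K_p(\Lambda)\ge1\text{ solves}\quad
\frac{(K-1)^2}{K}=\frac{p^2}{4(p-1)}\,\frac{(\Lambda-1)^2}{\Lambda}.
\end{equation}
This constant is optimal, and $K_2(\Lambda)=\Lambda$.

\smallskip

Section \ref{sec.time} describes the function $\phi$ for an arbitrary symmetric sub-Markov semigroup. For $p=2$ and finite $\phi$, the description says that $t\phi(t)$ is a concave function of $t^2$. Section \ref{sec.meas} allows the reversible measure to change too, and thus covers bounded perturbations of $\Psi$. Section \ref{sec.graph} proves the quasi-isometry invariance of the log-heat kernel, for connected graphs of bounded degree and $t\ge1$. The constants of these last two sections are not claimed to be optimal. Appendix \ref{app} constructs the examples that show sharpness.

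\section{The setting}\label{sec.set}

We consider two families of dynamics in continuous time. Each is specified by a measure $\Q$ on a state space $E$, and by a \textit{conductance} $c$.

\smallskip

\noindent\textbf{(D)} \textit{Diffusions.} Here $E=\R^n$ and $\Q(\dd x)=\e^{-2\Psi(x)}\dd x$, with $\Psi$ measurable and locally bounded. The conductance is a measurable field of symmetric, positive definite matrices, with $c$ and $c^{-1}$ locally bounded, and
\[
\E(f,g)=\tfrac12\int\nabla f\cdot c\,\nabla g\;\dd x .
\]
For smooth $\Psi$, the choice $c=\e^{-2\Psi}I$ gives \eqref{sde}.

\smallskip

\noindent\textbf{(J)} \textit{Markov chains.} Here $E$ is countable, $0<\Q(x)<\infty$, and $c_{xy}=c_{yx}\ge0$ with $\sum_yc_{xy}<\infty$. The chain jumps from $x$ to $y$ at rate $c_{xy}/\Q(x)$. An \textit{edge} is a pair of distinct points with $c_{xy}>0$. We give each edge one orientation $e=(x,y)$, write $\nabla f(e)=f(y)-f(x)$, and set
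\[
\E(f,g)=\sum_e c(e)\,\nabla f(e)\,\nabla g(e).
\]

In both cases $(P_t)_{t\ge0}$ is the symmetric sub-Markov semigroup on $L^2(\Q)$ associated with the closure of $\E$, taken on smooth compactly supported functions in (D) and on finitely supported functions in (J); see \cite{FOT11}. The process is killed if it explodes, and $\Q$ may be infinite. Norms and the pairing $\langle\cdot,\cdot\rangle$ refer to $\Q$. For a probability density $\rho$ with respect to $\Q$, we write $H(\rho)=\int\rho\log\rho\,\dd\Q$.

Objects attached to a second dynamics carry a tilde. Two conductances are \textit{$\Lambda$-comparable} if
\begin{equation}\label{comp}
\Lambda^{-1}c\le\wt c\le\Lambda c,
\end{equation}
as matrices almost everywhere in (D), and for every pair of points in (J). Throughout, $1<p<\infty$, $p^*=p/(p-1)$ and
\[
\kappa\coloneqq1-2/p\in(-1,1),\qquad\text{so that}\qquad 1-\kappa^2=4(p-1)/p^2 .
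\]
In \eqref{cost}, the functions $f\in L^p$ and $g\in L^{p^*}$ are always non-negative and non-zero.

\subsection{Localization}\label{sec.loc}

All computations take place in \textit{local models}. In (J), a local model is the chain killed on leaving a finite set $U$; functions on $U$ are extended by zero. In (D), it is given by a ball $U$, a bounded killing rate $k\ge0$, and the form
\[
\E(f,g)=\tfrac12\int_U\nabla f\cdot c\,\nabla g\;\dd x+\int_Ukfg\,\dd\Q,\qquad f,g\in H^1(U).
\]
When two local models are compared, they share $U$, $\Q$ and, in (D), also $k$. We call a function \textit{admissible} if it is bounded, and bounded away from zero, on $U$. The semigroup of a local model preserves admissibility, uniformly on bounded time intervals.

The original semigroup is an iterated strong limit of local ones. In (J), let $U\uparrow E$. In (D), take $U=B_{R+1}$ and $k=N\one_{U\setminus B_R}$. As $N\uparrow\infty$, monotone convergence of forms \cite{Sim78} gives the semigroup with form domain $H_0^1(B_R)$; and as $R\uparrow\infty$, these semigroups increase to $P_t$.

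\section{Reversal of time}\label{sec.rev}

We fix a local model and take the horizon equal to one; any other horizon $t$ is obtained by multiplying $\E$ by $t$. Given an admissible function $f$ and an admissible probability density $\nu$, we set
\begin{equation}\label{bridge}
u_r\coloneqq P_rf,\qquad v_r\coloneqq P_{1-r}(\nu/u_1),\qquad \rho_r\coloneqq u_rv_r,\qquad 0\le r\le1 .
\end{equation}
By symmetry, each $\rho_r$ is a probability density, and $\rho_1=\nu$. These are the marginals of the time-reversed dynamics, started from $\nu$ rather than from the multiple of $u_1$ at which the forward dynamics end.

Consider a second local model, with comparable conductance. We put $\wt u_r\coloneqq\wt P_rf$, $w\coloneqq\log\wt u$, and
\[
\vartheta\coloneqq\tfrac12\nabla\log(u/v),\qquad \xi\coloneqq\tfrac12\nabla\log\rho,\qquad \zeta\coloneqq\nabla w-\xi .
\]
If the two models coincide, then $\zeta=\vartheta$. We shall differentiate $\int\rho_rw_r\,\dd\Q$, and write $\partial$ for the derivative in $r$.

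\subsection{Diffusions}

The curves $u,v,\wt u$ are continuous from $[0,1]$ to $L^2$, are smooth from $(0,1)$ to $H^1(U)$, and have gradients in $L^2((0,1)\times U)$. Their values lie in a compact subinterval of $(0,\infty)$. This justifies the chain and product rules below. With the \textit{current} $j\coloneqq-\rho\,c\,\vartheta$, every bounded $F\in H^1(U)$ satisfies
\[
\int F\,\partial\rho\,\dd\Q=\E(v,uF)-\E(u,vF)=\int j\cdot\nabla F\,\dd x .
\]
In particular, $\partial H(\rho)=2\int j\cdot\xi\,\dd x$. Moreover,
\begin{align}
\partial\int\rho\,w\,\dd\Q&=\int j\cdot\nabla w\,\dd x-\wt\E\big(\wt u,\rho/\wt u\big)\notag\\
&=\int\Big(\tfrac12\rho\,\zeta\cdot\wt c\,\zeta+j\cdot\zeta\Big)\dd x-\wt\E\big(\sqrt\rho,\sqrt\rho\big)+\tfrac12\,\partial H(\rho).\label{der.D}
\end{align}
The integrand is at least $-j\cdot\wt c^{\,-1}j/(2\rho)$, with equality if $\wt c=c$ and $\zeta=\vartheta$. Accordingly, we define the \textit{action} of $(\rho,j)$ in the second model as
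\begin{equation}\label{act.D}
\wt\Act(\rho,j)\coloneqq\int_0^1\bigg(\int_U\frac{j\cdot\wt c^{\,-1}j}{2\rho}\,\dd x+\wt\E\big(\sqrt\rho,\sqrt\rho\big)\bigg)\dd r .
\end{equation}

\subsection{Markov chains}

For later use we allow more general curves here. A \textit{flow} on a finite set $U$ consists of a $C^1$ curve $(\rho_r)_{0\le r\le1}$ of probability densities, positive on $U$ and zero elsewhere, and of a continuous current $j_r$ on the edges inside $U$, such that
\begin{equation}\label{cont}
\int F\,\partial\rho\,\dd\Q=\sum_{e\subset U}j(e)\,\nabla F(e)\qquad\text{for all }F .
\end{equation}
Again $\partial H(\rho)=2\sum_e j\xi$. On an edge $e=(x,y)$ inside $U$, let
\[
m\coloneqq2c_{xy}\sqrt{\rho(x)\rho(y)},\qquad \wt m\coloneqq2\wt c_{xy}\sqrt{\rho(x)\rho(y)} .
\]
The curve \eqref{bridge} is a flow, with current
\begin{equation}\label{cur.J}
j(e)=c_{xy}\big(u(x)v(y)-u(y)v(x)\big)=-m\sinh\vartheta .
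\end{equation}

For any flow, an edge inside $U$ contributes to $\partial\int\rho\,w\,\dd\Q$ the amount
\begin{multline}\label{der.J}
\wt c_{xy}\,\rho(x)\big(\e^{\nabla w}-1\big)+\wt c_{xy}\,\rho(y)\big(\e^{-\nabla w}-1\big)+j\,\nabla w\\
=\Big(\wt m(\cosh\zeta-1)+j\zeta\Big)-\wt m(\cosh\xi-1)+j\xi .
\end{multline}
Note that $\wt m(\cosh\xi-1)=\wt c\,(\nabla\sqrt\rho)^2$. An edge joining $x\in U$ to $y\notin U$ contributes $\wt c_{xy}\rho(x)(\wt u(y)/\wt u(x)-1)$. This is at least $-\wt c\,(\nabla\sqrt\rho)^2$, with equality if $\wt u(y)=0$. We define
\begin{equation}\label{act.J}
\begin{gathered}
\Kin(m,j)\coloneqq\sup_{z\in\R}\big(jz-m(\cosh z-1)\big),\\
\wt\Act(\rho,j)\coloneqq\int_0^1\Big(\sum_{e\subset U}\Kin(\wt m,j)+\wt\E\big(\sqrt\rho,\sqrt\rho\big)\Big)\dd r .
\end{gathered}
\end{equation}
The first bracket on the right of \eqref{der.J} is at least $-\Kin(\wt m,j)$, with equality if $j=-\wt m\sinh\zeta$. Integration of \eqref{der.D} and \eqref{der.J} over $r$ now proves the following.

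\begin{lemma}\label{lem.ver}
In both \textnormal{(D)} and \textnormal{(J)}, the curve \eqref{bridge} and its current satisfy
\begin{equation}\label{ver}
\int\rho_0\log\wt u_0\,\dd\Q-\int\rho_1\log\wt u_1\,\dd\Q\le\wt\Act(\rho,j)+\tfrac12\big(H(\rho_0)-H(\rho_1)\big),
\end{equation}
with equality if the two models coincide. In \textnormal{(J)}, the inequality holds for every flow on $U$, and for every bounded $\wt u\ge0$ on $[0,1]\times E$ which, on $U$, is positive and solves the backward Kolmogorov equation of the second chain.
\end{lemma}

\subsection{Discussion: the action as an entropic cost}

Suppose that there is no killing. Let $\mathbb Q$ be the stationary measure on paths, and let $\mathbb P$ have density $f(X(0))\,v_1(X(1))$ with respect to it. The marginals of $\mathbb P$ are given by \eqref{bridge}, and the case of equality in \eqref{ver} reads
\[
\Act(\rho,j)=\tfrac12\big(H(\mathbb P\,|\,\mathbb Q)-H(\rho_0)\big)+\tfrac12\big(H(\mathbb P\,|\,\mathbb Q)-H(\rho_1)\big).
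\]
Each bracket is the relative entropy of a whole path minus that of one endpoint, like the ``entropic cost of time-reversal'' of \cite{KT20}. Either bracket may vanish for one dynamics and be positive for a comparable one. In their average, the terms which are odd in the current cancel, and only the two non-negative terms of \eqref{act.D} or \eqref{act.J} remain. The same cancellation underlies the probabilistic proof of Carne's upper bound in \cite{Pey08}.

\section{The comparison principle}\label{sec.main}

We remain with two local models whose conductances are $\Lambda$-comparable. We normalize $\|f\|_p=1$ and introduce
\[
\psi\coloneqq\tfrac1pH(\nu)-\int\nu\log P_1f\,\dd\Q,\qquad
\wt\psi\coloneqq\tfrac1pH(\nu)-\int\nu\log\wt P_1f\,\dd\Q .
\]
Since $f^p$ is a probability density, $h\coloneqq\frac1p\int\rho_0\log(\rho_0/f^p)\,\dd\Q$ is non-negative. Lemma \ref{lem.ver} becomes
\begin{equation}\label{psi}
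\wt\psi\le h+\wt\Act(\rho,j)+\tfrac\kappa2\big(H(\rho_0)-H(\rho_1)\big),
\end{equation}
with equality if the models coincide. We split the right-hand side into local pieces.

\begin{proposition}\label{prop.split}
There is a measure space carrying integrable functions $\alpha\ge0$, $\beta\ge0$ and $\eta$ with $\eta^2\le4\alpha\beta$, and a function $\lambda$ with values in $[\Lambda^{-1},\Lambda]$, such that
\begin{equation}\label{split}
\psi=h+\int(\alpha+\beta+\kappa\eta),\qquad
\wt\psi\le h+\int\big(\lambda^{-1}\alpha+\lambda\beta+\kappa\eta\big).
\end{equation}
In \textnormal{(J)}, the integral is over $r\in[0,1]$ and over the edges, $\lambda=\wt c/c$, and $\alpha,\beta,\eta$ do not depend on the second model.
\end{proposition}

\begin{proof}
In (D), choose measurably at each point a basis which is orthonormal for $c$ and diagonalizes $\wt c$, with diagonal entries $\lambda_i$. Let $\vartheta_i,\xi_i$ be the coordinates of $\vartheta,\xi$ in this basis. On $[0,1]\times U\times\{1,\dots,n\}$ we take
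\[
\alpha=\tfrac12\rho\,\vartheta_i^2,\qquad\beta=\tfrac12\rho\,\xi_i^2,\qquad\eta=\rho\,\vartheta_i\xi_i,\qquad\lambda=\lambda_i .
\]
One more copy of $[0,1]\times U$ carries the killing term, with $\beta=k\rho\,\e^{-2\Psi}$, $\alpha=\eta=0$ and $\lambda=1$. Then $\wt\Act=\int(\lambda^{-1}\alpha+\lambda\beta)$, and $\int\eta=-\iint j\cdot\xi=\frac12(H(\rho_0)-H(\rho_1))$.

In (J), consider an edge inside $U$, and let $\sigma=\sinh\vartheta/\vartheta$, with $\sigma=1$ if $\vartheta=0$. Since $\cosh z$ is a convex function of $z^2$,
\begin{equation}\label{tangent}
\cosh z\ge\cosh\vartheta+\tfrac\sigma2\,(z^2-\vartheta^2),\qquad z\in\R .
\end{equation}
By \eqref{cur.J} we have $j=-m\sigma\vartheta$. Inserting \eqref{tangent} in the definition of $\Kin$ and maximizing the resulting quadratic, we get
\[
\Kin(\lambda m,j)\le\frac{m\sigma\vartheta^2}{2\lambda}+\lambda m\Big(1-\cosh\vartheta+\tfrac\sigma2\vartheta^2\Big),
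\]
with equality for $\lambda=1$. The contribution of this edge to the action is therefore at most $\lambda^{-1}\alpha+\lambda\beta$, with equality for $\lambda=1$, if we set
\[
\alpha=\tfrac12m\sigma\vartheta^2,\qquad
\beta=m\Big(\cosh\xi-\cosh\vartheta+\tfrac\sigma2\vartheta^2\Big),\qquad
\eta=-j\xi=m\sigma\vartheta\xi .
\]
A second use of \eqref{tangent}, with $z=\xi$, gives $\beta\ge\frac12m\sigma\xi^2$; hence $\eta^2\le4\alpha\beta$. On all other edges we take $\beta=c\,(\nabla\sqrt\rho)^2$ and $\alpha=\eta=0$. Again $\int\eta=\frac12(H(\rho_0)-H(\rho_1))$. In both cases, \eqref{split} follows from \eqref{psi}.
\end{proof}

Let $K=K_p(\Lambda)$ be as in \eqref{Kdef}. Then $K\ge\Lambda$, and for $\lambda\in[\Lambda^{-1},\Lambda]$ we have
\begin{equation}\label{disc}
(K-\lambda^{-1})(K-\lambda)=(K-1)^2-K\,\frac{(\lambda-1)^2}{\lambda}\ge\kappa^2(K-1)^2,
\end{equation}
with equality at $\lambda=\Lambda$. Together with $\eta^2\le4\alpha\beta$, this yields
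\[
(K-\lambda^{-1})\,\alpha+(K-\lambda)\,\beta+(K-1)\,\kappa\eta\ge0 .
\]
We integrate this inequality and use \eqref{split} and $h\ge0$, to obtain
\begin{equation}\label{key}
\wt\psi\le K\psi\qquad\text{for every admissible probability density }\nu .
\end{equation}
Our main result is the dual form of \eqref{key}.

\begin{theorem}\label{thm.main}
Consider two dynamics, both of type \textnormal{(D)} or both of type \textnormal{(J)}, with the same measure $\Q$ and with $\Lambda$-comparable conductances, $\Lambda>1$. Let $1<p<\infty$ and $K=K_p(\Lambda)$. For every $t>0$ and every non-negative $f\in L^p(\Q)$, there is a function $F\ge0$ such that
\begin{equation}\label{main.a}
P_tf\le\big(\wt P_tf\big)^{1/K}F^{\,1-1/K}\quad\Q\text{-a.e.},\qquad\|F\|_p\le\|f\|_p .
\end{equation}
Consequently, for all $f,g\ge0$ with $\|f\|_p=\|g\|_{p^*}=1$,
\begin{equation}\label{main.b}
\langle P_tf,g\rangle^{K}\le\langle\wt P_tf,g\rangle\le\langle P_tf,g\rangle^{1/K}.
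\end{equation}
For no $p$ and $\Lambda$ can $K$ be replaced by a smaller number, even if the first dynamics is \eqref{sde} on the real line and $\wt c=\Lambda c$.
\end{theorem}

\begin{proof}
We may take $t=1$. Define $F\coloneqq((P_1f)^K/\wt P_1f)^{1/(K-1)}\in[0,\infty]$, with $F=0$ wherever $P_1f=0$. We must show that $\|F\|_p\le\|f\|_p$.

Suppose first that the models are local, and that $f$ is admissible with $\|f\|_p=1$. Then $\nu=F^p/\|F\|_p^p$ is admissible, and \eqref{key} gives
\[
0\le K\psi-\wt\psi=(K-1)\Big(\tfrac1pH(\nu)-\int\nu\log F\,\dd\Q\Big)=-(K-1)\log\|F\|_p .
\]
Now $F$ is a lower semicontinuous function of the pair $(P_1f,\wt P_1f)$. By Fatou's lemma, the bound survives limits in which this pair converges almost everywhere along a subsequence and $\|f\|_p$ converges. For bounded $f\ge0$ with compact support, we apply the bound to $f+\varepsilon\one_U$ and let $\varepsilon\downarrow0$; then we remove the localization as in Subsection \ref{sec.loc}. A general $f$ is an increasing limit of such functions. This proves \eqref{main.a}.

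H\"older's inequality gives $\langle P_tf,g\rangle\le\langle\wt P_tf,g\rangle^{1/K}\langle F,g\rangle^{1-1/K}$ and $\langle F,g\rangle\le1$. This is the first inequality in \eqref{main.b}, and the second follows by exchanging the two dynamics. Optimality is proved in Appendix \ref{app}.
\end{proof}

For indicator functions, the whole family \eqref{main.b} can be expressed by one inequality. Given sets $A,B$ of finite positive measure, let $P_t(A,B)\coloneqq\langle P_t\one_B,\one_A\rangle/\Q(A)$. This is the probability of being in $B$ at time $t$, after a start from $\Q$ conditioned on $A$. We put
\[
R_t(A,B)\coloneqq\sqrt{-\log P_t(A,B)}+\sqrt{-\log P_t(B,A)} .
\]

\begin{corollary}\label{cor.sets}
For two dynamics as in Theorem \ref{thm.main} and all $t>0$,
\[
\Lambda^{-1/2}R_t(A,B)\le\wt R_t(A,B)\le\Lambda^{1/2}R_t(A,B).
\]
\end{corollary}

\begin{proof}
By symmetry it suffices to prove the upper bound. Write $R=\sqrt a+\sqrt b$, with $a=-\log P_t(A,B)$ and $b=-\log P_t(B,A)$, and likewise for $\wt R$. For $f=\one_A$ and $g=\one_B$ we have $\phi=a/p+b/p^*$. In view of \eqref{main.b}, we may assume that $0<R<\wt R<\infty$. Then $\wt a-a=\wt b-b\eqqcolon\delta>0$. With $s=p-1$, the inequality $\wt\phi\le K_p(\Lambda)\phi$ is equivalent to
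\[
4\delta^2\le\frac{(\Lambda-1)^2}{\Lambda}\,(a+sb)\big(\wt a/s+\wt b\,\big).
\]
The infimum over $s>0$ gives $2\delta\le(\Lambda^{1/2}-\Lambda^{-1/2})\big((a\wt b)^{1/2}+(\wt ab)^{1/2}\big)$. Let $\omega=1-(a-b)^2/(R\wt R)^2>0$. From $2\sqrt a=R+(a-b)/R$ and the three analogous identities, we find
\[
4\delta=(\wt R^2-R^2)\,\omega,\qquad 2\big((a\wt b)^{1/2}+(\wt ab)^{1/2}\big)=R\wt R\,\omega .
\]
Hence $\wt R/R-R/\wt R\le\Lambda^{1/2}-\Lambda^{-1/2}$, which is the claim.
\end{proof}

\begin{remark}[\textsc{Three special cases}]
(i) For two chains with symmetric jump rates which agree up to a factor $\Lambda$, the case $p=2$ gives $\wt P_t(x,y)\ge P_t(x,y)^\Lambda$ for all $x,y,t$.

(ii) For $\Psi=0$ and $c=I$, \eqref{main.b} bounds the semigroup of a symmetric, uniformly elliptic operator with measurable coefficients from both sides by powers of Gaussian integrals. This is an integrated estimate of Aronson's type, with no dependence on $n$.

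(iii) If $f$ is the initial likelihood ratio, then $P_tf$ is the likelihood ratio at time $t$, and $p^*\log(\|f\|_p/\|P_tf\|_p)$ is the decrease of the R\'enyi entropy of order $p$. By \eqref{main.a} and H\"older's inequality, the decreases under the two dynamics agree up to the factor $K$, for each initial condition in $L^p$ and at each time.
\end{remark}

\section{From one time to another}\label{sec.time}

A change of horizon multiplies the conductance by a constant, and in this case Proposition \ref{prop.split} contains more information than \eqref{key}. We call \textit{profile} a function
\begin{equation}\label{profile}
t\longmapsto\frac at+bt+\gamma,\qquad\text{with } a,b\ge0\text{ and }\gamma\ge-2|\kappa|\sqrt{ab} .
\end{equation}
Let $\mathcal C_p$ be the cone of functions $\phi\colon(0,\infty)\to[0,\infty)$ with the following property: for every $T>0$, some profile dominates $\phi$ and agrees with it at $T$. The profiles with $\gamma=-2|\kappa|\sqrt{ab}$ arise from Brownian motion with constant drift, as Appendix \ref{app} shows. The next result says that this process is extremal among all reversible ones.

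\begin{theorem}\label{thm.time}
Let $(P_t)_{t\ge0}$ be a strongly continuous, symmetric, sub-Markov semigroup on $L^2$ of a $\sigma$-finite measure space, and let $1<p<\infty$. Then the cost \eqref{cost} is either identically infinite or belongs to $\mathcal C_p$.

Conversely, every element of $\mathcal C_p$ is a locally uniform limit of positive multiples of such costs, for diffusions \eqref{sde} on the real line with smooth, Lipschitz potentials.
\end{theorem}

\begin{proof}
Consider first a local model of type (J), with admissible $f,g$ of unit norms. Fix $T$ and take $\nu=g\,P_Tf/\langle P_Tf,g\rangle$. By Jensen's inequality,
\[
\phi(t)\le\int\nu\log\frac{\nu}{g\,P_tf}\,\dd\Q
=\Big(\tfrac1pH(\nu)-\int\nu\log P_tf\,\dd\Q\Big)+h^*,
\]
with equality at $t=T$; here $h^*=\frac1{p^*}\int\nu\log(\nu/g^{p^*})\,\dd\Q\ge0$. We apply Proposition \ref{prop.split} to the forms $T\E$ and $t\E$, so that $\lambda=t/T$. This produces a dominating function \eqref{profile}, which agrees with $\phi$ at $T$, with
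\[
a=T\!\int\alpha,\qquad b=T^{-1}\!\int\beta,\qquad\gamma=h+h^*+\kappa\int\eta .
\]
It is a profile, by the Cauchy--Schwarz inequality.

Next, let a net $\phi_i\in\mathcal C_p$ converge pointwise to a function $\phi$ with $\phi(T)<\infty$. The profiles which touch $\phi_i$ at $T$ satisfy $(1-|\kappa|)(a_i/T+b_iT)\le\phi_i(T)$. Their parameters are thus eventually bounded, and any cluster point gives a profile which dominates $\phi$ and touches it at $T$. In particular $\phi$ is finite everywhere, and therefore $\phi\in\mathcal C_p$. So the assertion is stable under pointwise limits. This removes the admissibility assumption and, for a general semigroup, allows us to take $f,g$ simple.

A general semigroup is the strong limit of $\exp(t(P_\varepsilon-I)/\varepsilon)$ as $\varepsilon\downarrow0$. Let $\Pi$ be the orthogonal projection onto the span of the indicators of finitely many disjoint sets $E_x$ of finite positive measure, with $\Pi f=f$ and $\Pi g=g$. As these spans increase, $\Pi\to I$ strongly, and so
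\[
\exp\big(t(\Pi P_\varepsilon\Pi-I)/\varepsilon\big)\longrightarrow\exp\big(t(P_\varepsilon-I)/\varepsilon\big)\qquad\text{strongly.}
\]
On the range of $\Pi$, the left-hand side is the semigroup of a local model of type (J). Its conductances are $\langle P_\varepsilon\one_{E_x},\one_{E_y}\rangle/\varepsilon$, and one extra point outside $U$ accounts for the loss of mass. This proves the first assertion. The converse is proved in Appendix \ref{app}.
\end{proof}

\begin{corollary}\label{cor.two}
In the setting of Theorem \ref{thm.time}, let $p=2$ and suppose that $\phi$ is finite. Then $t\phi(t)$ is a concave function of $t^2$. In particular, $t\phi(t)$ is non-decreasing, $\phi(t)/t$ is non-increasing, and
\begin{equation}\label{diff}
t\,|\phi'|\le\phi,\qquad t^2\phi''+t\phi'\le\phi .
\end{equation}
Furthermore, the limits of $t\phi(t)$ and of $-t^2\phi'(t)$ as $t\downarrow0$ exist and are equal.
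\end{corollary}

\begin{proof}
The function $G(s)=\sqrt s\,\phi(\sqrt s)$ is an infimum of functions $a+bs+\gamma\sqrt s$ with non-negative coefficients, hence is concave. It is smooth by the spectral theorem. Being also non-negative on $(0,\infty)$, it satisfies $0\le sG'(s)\le G(s)-G(0+)$. All claims follow from these facts and from $t^2\phi'(t)=2sG'(s)-G(s)$, where $s=t^2$.
\end{proof}

\begin{corollary}\label{cor.kernel}
For any smooth potential $\Psi$, the transition density $h_t(x,y)$ of \eqref{sde} with respect to $\Q$ satisfies
\[
\Big|\frac{\partial}{\partial t}\log h_t(x,y)\Big|\le\frac2t\,\log\frac{\sqrt{h_{t/2}(x,x)\,h_{t/2}(y,y)}}{h_t(x,y)},\qquad t>0,\quad x,y\in\R^n .
\]
\end{corollary}

\begin{proof}
Apply the first inequality in \eqref{diff} at time $t/2$, with $f=h_{t/4}(x,\cdot)$ and $g=h_{t/4}(y,\cdot)$.
\end{proof}

\begin{remark}[\textsc{Varadhan's formula and near log-convexity}]\label{rem.sag}
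For strongly local forms and $f=\one_A$, $g=\one_B$, the limit of $2t\phi(t)$ as $t\downarrow0$ is the squared intrinsic distance between $A$ and $B$ \cite{HR03,AH05}. Corollary \ref{cor.two} shows that this convergence is monotone, and that the asymptotic formula can be differentiated.

For symmetric substochastic matrices $S$, Sa\u{g}lam \cite{Sag18} proved the discrete-time analogue of the monotonicity of $\phi(t)/t$, together with a truncated form of log-convexity. For the semigroup $\e^{t(S-I)}$ he proposed the inequality $t^2\phi''\le2\phi$. It follows from the two inequalities in \eqref{diff}.
\end{remark}

\section{Changing the invariant measure}\label{sec.meas}

A change of the potential in \eqref{sde} alters the measure as well as the conductance. Altering the measure alone amounts to a random change of time, and Corollary \ref{cor.two} lets us return to a fixed time.

\begin{theorem}\label{thm.meas}
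Consider two dynamics, both of type \textnormal{(D)} or both of type \textnormal{(J)}, with $\Lambda$-comparable conductances and with $\Lambda^{-1}\Q\le\wt\Q\le\Lambda\Q$. Let $\phi,\wt\phi$ be their costs for $p=2$ and the same $f,g$, each computed with its own measure. Then
\begin{equation}\label{meas}
\wt\phi(t)\le4\Lambda^2\phi(t)+2\Lambda\log\big(2\Lambda^4\big),\qquad t>0 .
\end{equation}
In particular, \eqref{meas} holds with $\Lambda=\e^{2\delta}$ for two Langevin--Smoluchowski diffusions whose potentials satisfy $|\wt\Psi-\Psi|\le\delta$.
\end{theorem}

\begin{proof}
We may assume that $\phi$ is finite. Let $Y$ be the process with measure $\Q$ and conductance $\wt c$, and let $\phi_1$ be its cost. By Theorem \ref{thm.main}, $\phi_1\le\Lambda\phi$. With $\varrho=\dd\wt\Q/\dd\Q$, the process $\wt X$ is the time-change of $Y$ by the inverse of $\tau(r)=\int_0^r\varrho(Y(s))\,\dd s$; see \cite[Theorem 6.2.1]{FOT11}. If $r\in[t,2t]$ precedes the lifetime of $Y$, then $\tau(r)\in J\coloneqq[t/\Lambda,2\Lambda t]$. With $f=0$ at the cemetery, we obtain pathwise
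\[
\int_Jf\big(\wt X(s)\big)\,\dd s=\int\one_J\big(\tau(r)\big)\,(f\varrho)\big(Y(r)\big)\,\dd r\ge\Lambda^{-1}\int_t^{2t}f\big(Y(r)\big)\,\dd r .
\]
We take expectations, and integrate the starting point against $g\,\dd\wt\Q\ge\Lambda^{-1}g\,\dd\Q$. The product of the norms of $f$ and $g$ changes at most by a factor $\Lambda$, so
\[
\int_J\e^{-\wt\phi(s)}\,\dd s\ge\Lambda^{-3}\int_t^{2t}\e^{-\phi_1(r)}\,\dd r .
\]
Hence $\wt\phi$ is finite. By Corollary \ref{cor.two}, $\wt\phi\ge\wt\phi(t)/(2\Lambda)$ on $J$, and $\phi_1\le2\phi_1(t)$ on $[t,2t]$. Thus $2\Lambda\,\e^{-\wt\phi(t)/(2\Lambda)}\ge\Lambda^{-3}\e^{-2\Lambda\phi(t)}$, which is \eqref{meas}.
\end{proof}

\section{From one graph to another}\label{sec.graph}

Finally, we let the state space change. A map $\Phi\colon G\to\wt G$ between connected graphs is an \textit{$M$-quasi-isometry}, for an integer $M\ge1$, if every vertex of $\wt G$ lies within distance $M$ of its image, and
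\[
M^{-1}d(x,y)-M\le d(\Phi x,\Phi y)\le M\,d(x,y)+M,\qquad x,y\in G .
\]
We shall move flows from $G$ to $\wt G$, and need some properties of the function $\Kin$ in \eqref{act.J}. As a supremum of linear functions of $(m,j)$, it is subadditive. It decreases in $m$ and increases in $|j|$. Moreover,
\begin{equation}\label{Cprop}
\Kin(m/N,j)\le N\,\Kin(m,j)\quad(N\ge1),\qquad\quad
\Kin\big(m\e^{-|\xi|},j\big)\le2\,\Kin(m,j)+m(\cosh\xi-1).
\end{equation}
For the first inequality, substitute $Nz$ for $z$ and use $\cosh Nz-1\ge N^2(\cosh z-1)$. For the second, note that $-m\,\partial\Kin/\partial m=\sqrt{m^2+j^2}-m\le|j|$. The left-hand side is thus at most $\Kin(m,j)+|j\xi|$, and $|j\xi|\le\Kin(m,j)+m(\cosh\xi-1)$ by the definition of $\Kin$.

\begin{theorem}\label{thm.graph}
Let $G,\wt G$ be connected graphs with degrees at most $D$, and let $\Phi\colon G\to\wt G$ be an $M$-quasi-isometry. Denote by $P_t(x,y)$ and $\wt P_t(x,y)$ the transition probabilities of the walks which cross each edge at rate one. There is a constant $C$, depending only on $D$ and $M$, such that
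\[
C^{-1}\le\frac{1-\log\wt P_t(\Phi x,\Phi y)}{1-\log P_t(x,y)}\le C\qquad\text{for all } x,y\in G\text{ and }t\ge1 .
\]
\end{theorem}

\begin{proof}
In this proof, ``bounded'' and $\lesssim$ refer to constants which depend only on $D$ and $M$.

\smallskip

\noindent\textit{Step 1: Moving the endpoints.} If $x_1,y_1$ are at bounded distance from $x,y$ respectively, then
\[
P_{t+1}(x,y)\ge P_{1/2}(x,x_1)\,P_t(x_1,y_1)\,P_{1/2}(y_1,y)\gtrsim P_t(x_1,y_1).
\]
For $t\ge1$, Corollary \ref{cor.two} gives $P_t(x,y)\ge P_{t+1}(x,y)^2$. Hence
\begin{equation}\label{move}
1-\log P_t(x,y)\lesssim1-\log P_t(x_1,y_1),\qquad t\ge1,
\end{equation}
and the same holds on $\wt G$. It therefore suffices to prove the upper bound in the theorem; the lower bound follows by applying it to a quasi-inverse of $\Phi$.

\smallskip

\noindent\textit{Step 2: Moving a flow.} We give all edges of both graphs conductance $t$, and use the horizon one. On $G$ we use counting measure. For $z\in G$, let $B_z$ be the closed ball of radius $2M$ around $\Phi z$, and let $\chi_z$ be the uniform distribution on it. Every vertex of $\wt G$ lies in at least one, and in boundedly many, of these balls. So $\widehat\Q\coloneqq\sum_z\chi_z$ is comparable to counting measure, and we equip $\wt G$ with $\widehat\Q$ for the moment.

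For an edge $e=(z,z')$ of $G$, the set $B_z\cup B_{z'}$ is connected and of bounded size. Transporting $\chi_z$ to $\chi_{z'}$ along a spanning tree of this set gives a function $\omega_e$ on its edges with
\[
|\omega_e|\le1,\qquad\sum_{\hat e}\omega_e(\hat e)\,\nabla F(\hat e)=\int F\,\dd(\chi_{z'}-\chi_z)\quad\text{for all }F .
\]
Given a flow $(\rho,j)$ on a finite set $U\subset G$, we define
\[
\hat\rho\coloneqq\frac{\sum_z\rho(z)\,\chi_z}{\widehat\Q},\qquad\hat\jmath\coloneqq\sum_{e\subset U}j(e)\,\omega_e .
\]
By \eqref{cont}, this is a flow on $\bigcup_{z\in U}B_z$. We claim that its action satisfies
\begin{equation}\label{push}
\widehat\Act(\hat\rho,\hat\jmath)\lesssim\Act(\rho,j).
\end{equation}

Fix an edge $\hat e$ of $\wt G$. The two values of $\hat\rho$ at its endpoints are averages of $\rho$ over one ball $V\subset G$ of bounded radius. The two values of $\sqrt{\hat\rho}$ thus lie between the extreme values of $\sqrt\rho$ on $V$, and
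\[
\big(\nabla\sqrt{\hat\rho}\,(\hat e)\big)^2\lesssim\sum_{e\subset V}\big(\nabla\sqrt\rho\,(e)\big)^2 .
\]
Next, at most a bounded number $N$ of edges $e=(z,z')\subset U$ have $\omega_e(\hat e)\ne0$. For each of them, $\hat\rho\gtrsim\min(\rho(z),\rho(z'))$ at both endpoints of $\hat e$, that is, $\hat m(\hat e)\gtrsim m(e)\,\e^{-|\xi(e)|}$. Subadditivity, monotonicity and \eqref{Cprop} give, with sums over these edges $e$,
\[
\Kin\big(\hat m(\hat e),\hat\jmath(\hat e)\big)\le\sum_e\Kin\big(\hat m(\hat e)/N,\,j(e)\big)\lesssim\sum_e\Big(\Kin\big(m(e),j(e)\big)+t\,\big(\nabla\sqrt\rho\,(e)\big)^2\Big).
\]
In both estimates, each edge $e$ occurs for boundedly many $\hat e$. Summation over $\hat e$ proves \eqref{push}.

\smallskip

\noindent\textit{Step 3: Conclusion.} Take a finite connected set $U$ containing $x,y$, and let $P^U$ refer to the walk killed outside $U$. We use the flow \eqref{bridge}, with admissible $f,\nu$ and $\|f\|_2=1$. The case of equality in \eqref{psi}, with $p=2$, gives $\Act(\rho,j)\le\psi$. As $f\to\one_x$ and $\nu\to\one_y$, we have $\psi\to-\log P_t^U(x,y)$, $\rho_0\to\one_x$ and $\rho_1\to\one_y$. Thus $\hat\rho_0\to\chi_x/\widehat\Q$ and $\hat\rho_1\to\chi_y/\widehat\Q$, and these two densities have bounded entropies.

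Let $\widehat P$ be the semigroup on $\wt G$ with unit conductances and measure $\widehat\Q$. We apply Lemma \ref{lem.ver} to $(\hat\rho,\hat\jmath)$ and to the solution $r\mapsto\widehat P_{rt}(\one_{B_x}+\varepsilon)$, and use \eqref{push}. Passing to the above limit, and then letting $\varepsilon\downarrow0$ and $U\uparrow G$, we obtain
\[
-\int\log\widehat P_t\one_{B_x}\,\dd\chi_y\lesssim1-\log P_t(x,y).
\]
So there are $x_1\in B_x$ and $y_1\in B_y$ with $-\log\widehat P_t(y_1,x_1)\lesssim1-\log P_t(x,y)$. Theorem \ref{thm.meas}, applied to the indicators of $x_1$ and $y_1$, replaces $\widehat P$ by $\wt P$ in this bound. Finally, \eqref{move} replaces $x_1,y_1$ by $\Phi x,\Phi y$.
\end{proof}

\begin{remark}[\textsc{Groups}]
By Theorem \ref{thm.meas}, the conclusion extends to any conductances and measures bounded above and below, with $C$ depending also on these bounds. In particular, for continuous-time simple random walk on a finitely generated group, the function $1-\log P_t(x,y)$, $t\ge1$, is independent of the finite symmetric generating set up to a constant factor. On the diagonal of Cayley graphs, the result of \cite{PSC00} is more precise, since it involves no power of $P_t$. Theorem \ref{thm.graph} holds at all pairs of points and requires no homogeneity.
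\end{remark}

\appendix

\section{Brownian motion with drift, and sharpness}\label{app}

Fix $d\ge0$, $v\in\R$ and a large number $N$. On the real line take $\Psi(x)=-Nvx$, so that \eqref{sde} is Brownian motion with drift $Nv$ and $\Q(\dd x)=\e^{2Nvx}\dd x$. For $f=\one_{[0,1]}$ and $g=\one_{[Nd,Nd+1]}$, the Gaussian formula gives, up to errors $O(N)$ for fixed $t$,
\[
\log\langle P_tf,g\rangle=N^2\Big(vd-\frac{d^2}{2t}-\frac{v^2t}{2}\Big),\qquad
\log\|f\|_p=0,\qquad\log\|g\|_{p^*}=\frac{2N^2vd}{p^*} .
\]
Therefore the cost $\phi_N$ of this example satisfies
\begin{equation}\label{gauss}
N^{-2}\phi_N(t)\longrightarrow\frac{d^2}{2t}+\frac{v^2t}{2}+\kappa vd .
\end{equation}
With a suitable sign of $v$, the limit is any prescribed profile with $\gamma=-2|\kappa|\sqrt{ab}$.

\begin{proof}[Proof of optimality in Theorem \ref{thm.main}]
Since \eqref{disc} is an equality at $\lambda=\Lambda$, the expression
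\[
(K-\Lambda^{-1})\,a+(K-\Lambda)\,b-2(K-1)|\kappa|\sqrt{ab}
\]
vanishes for some non-negative $(a,b)\ne(0,0)$. The corresponding limit $\phi$ in \eqref{gauss} satisfies $\phi(\Lambda)=K\phi(1)>0$. For $\wt c=\Lambda c$ we have $\wt\phi_N(1)=\phi_N(\Lambda)$, and so $\wt\phi_N(1)/\phi_N(1)\to K$.
\end{proof}

\begin{proof}[Proof of the converse in Theorem \ref{thm.time}]
By \eqref{disc}, every profile, and hence every $\phi\in\mathcal C_p$, satisfies $\phi(t)\le K_p(\max(t/s,s/t))\,\phi(s)$ for all $s,t>0$. Within $\mathcal C_p$, convergence on a dense set thus implies locally uniform convergence. It suffices therefore to approximate a given $\phi\in\mathcal C_p$ at finitely many times $T_1,\dots,T_k$. At these times, $\phi$ equals the minimum of $k$ touching profiles. We write the $i$-th of them as the limit in \eqref{gauss} for a pair $(d_i,v_i)$, plus a constant $\gamma_i\ge0$.

Fix $N$. For large $\ell$, choose a smooth potential with $\Psi'=-Nv_i$ on the interval of length $\ell$ centered at $2i\ell$, for $i=1,\dots,k$, and with $|\Psi'|\le N\max_i|v_i|$ everywhere. Let $f_i,g_i$ be the functions of the $i$-th example, translated by $2i\ell$ and normalized in $L^p$ and $L^{p^*}$ respectively. Let $f_0$ be the normalized indicator of $[0,1]$, and set
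\[
f=f_0+\sum_{i=1}^k\e^{-N^2\gamma_i}f_i,\qquad g=\sum_{i=1}^kg_i .
\]
Both norms lie in $[1,k+1]$. Let $\ell\to\infty$, with $t$ fixed. The probability of travelling a distance of order $\ell$ is at most $\e^{-\varepsilon\ell^2}$ for some $\varepsilon>0$, while the normalizing factors are at most $\e^{C\ell}$. Hence $\langle P_tf_i,g_l\rangle\to0$ for $i\ne l$. Normalization removes additive constants in $\Psi$, so $\langle P_tf_i,g_i\rangle\to\e^{-\phi_{N,i}(t)}$, where $\phi_{N,i}$ is the cost of the $i$-th example. Consequently,
\[
\langle P_tf,g\rangle\longrightarrow\sum_{i=1}^k\exp\big(-N^2\gamma_i-\phi_{N,i}(t)\big).
\]
We take logarithms, divide by $-N^2$ and let $N\to\infty$. By \eqref{gauss}, the limit is the minimum of the $k$ profiles.
\end{proof}

\end{document}
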